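# Optimal Money-Making against the Statistical Adversary: A Sharp Threshold and the Asymptotic Return

Claude

*Autonomous unpublished manuscript*

## Abstract

In *two-way currency trading* against the $(n,\Pi)$ *statistical adversary*, the player knows only the number of days $n$ and the optimal off-line return $\Pi$. Chou, Cooperstock, El-Yaniv, Klugerman and Leighton showed that the optimal on-line return exceeds 1, and gave an upper bound that is about $\Pi/n$ for large $\Pi$. We determine the return asymptotically whenever $\lambda=(\ln\Pi)/(n-1)$ stays bounded away from $0$ and $\infty$. There is a sharp threshold at $\lambda=1/e$. Below it the guaranteed profit is exponentially small, at the threshold the return tends to 2, and above it the return is exponentially large. A single formula describes both sides and the transition, with relative error $o(1)$. It is explicit apart from one continuous factor that depends only on $\lambda$.

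We also strengthen the result of Chou et al. for rates that move by exactly a factor $\alpha$. If $\alpha\le\alpha_0=2.218\ldots$, then allowing arbitrary moves of factor *at most* $\alpha$, with no smaller off-line return, costs the player at most a factor $e$. For larger $\alpha$ the cost can be exponential.

## 1 Introduction

A trader who moves money between two currencies must take each position before seeing the next exchange rate. If nothing is known about the rates, no profit can be promised. A forecast of some aggregate feature of the market can change this, even if it says nothing about any single day. In this paper we ask how much one such forecast is worth, namely a forecast of the profit available in hindsight.

### 1.1 Techniques for analyzing on-line trading

*Competitive analysis* compares the trader with the best off-line strategy. It was applied to currency trading by El-Yaniv, Fiat, Karp and Turpin [8]. Later work treats bounded daily returns [5] and a bounded number of transactions [9]. A competitive strategy, however, can lose money.

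Raghavan's *statistical adversary* [11] must produce inputs with a prescribed statistic. Chou et al. [6] used it to obtain strategies that are guaranteed a profit; see also [4]. For the $(n,\Pi)$ adversary they expressed the optimal return $R_n(\Pi)$ by a dynamic program and proved

$$1<R_n(\Pi)\le \frac{1}{1-(1-1/\Pi)^{n-1}}. \tag{1}$$

We know of no sharper published estimate. When $\Pi$ is exponential in $n$, (1) does not decide whether the return tends to 1 or grows exponentially. Chou et al. did obtain exponential returns against a weaker adversary, all of whose moves have the same size.

Our analysis passes from trading to a controlled random walk, by the usual duality between hedging and probability [12]. For an uncontrolled walk, large deviation probabilities have the prefactor $n^{-1/2}$ of Bahadur and Rao [2]. Control can change such powers. Armstrong and Zeitouni [1] found, up to constant factors, the largest probability that a controlled martingale ends near its starting point. We borrow their method of comparing a recurrence with perturbed solutions of a parabolic equation. Our setting involves exponentially rare events and unbounded steps, and two convexity properties of the trading game let us obtain a limit. Section 4 uses the hinge functions and log-concave majorants of Pinelis [10] and Bentkus [3].

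### 1.2 Summary of results

Write $N=n-1$ and $\Pi=e^{\lambda N}$. The functions $I$ and $\kappa$ below are given explicitly in § 2.

- For fixed $\lambda>1/e$, the optimal return is asymptotic to a positive constant times $N^{\kappa(\lambda)}e^{NI(\lambda)}$.
- For fixed $\lambda<1/e$, the optimal profit $R_n(\Pi)-1$ is asymptotic to a positive constant times $N^{-\kappa(\lambda)}e^{-NI(\lambda)}$.
- Both statements follow from one formula (Theorem 1), which holds uniformly for $\lambda$ in any compact subset of $(0,\infty)$, including the threshold.
- For all $n$ and all $\lambda\ge1/e$, keeping a suitable constant fraction of the wealth in yen is optimal within a factor $O(\sqrt n)$ (Theorem 2).
- The assumption of equal-sized moves in [6] can be removed at the cost of a factor $e$ when $\alpha\le\alpha_0$, and not when $\alpha>\alpha_0$ (Theorem 3).

In § 2 we define the game. In § 3 we treat the $(n,\Pi)$ adversary, and in § 4 the adversary with bounded moves. The longer proofs are in the appendix.

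## 2 Definitions and notation

The player starts with one dollar and trades for $n\ge2$ days, without fees. Let $r_i$ be the number of yen per dollar on day $i$, and let $x_i=r_i/r_{i+1}>0$ for $i\le N$. On day $i$, having seen $r_1,\dots,r_i$, the player puts a fraction $s_i\in[0,1]$ of the wealth in yen. The player's *return* is $\prod_i(1-s_i+s_ix_i)$, and the optimal off-line return is $\prod_i\max(1,x_i)$.

For $\Pi>1$, the $(n,\Pi)$ adversary may choose any sequence whose off-line return is at least $\Pi$. We write $R_n(\Pi)$ for the largest return that a player who knows $n$ and $\Pi$ can guarantee.

Throughout, $Z$ is a standard normal variable and $\Psi(z)=\Pr(Z>z)$. For $a\ge0$ and $\theta<1$, let

$$M(a,\theta)=1+e^{-a}(e^{\theta a}-1).$$

We use the following functions of $\theta$, extended continuously to $\theta=0$:

$$a(\theta)=\frac{-\ln(1-\theta)}{\theta},\qquad p(\theta)=\frac1{(1-\theta)e^{a(\theta)}+\theta},\qquad v(\theta)=p(1-p)\,a(\theta)^2,$$

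$$\Lambda(\theta)=\ln M(a(\theta),\theta)=\ln\left(1+\theta(1-\theta)^{(1-\theta)/\theta}\right).$$

**Lemma 1** *The function $M(\cdot,\theta)$ is maximized at $a(\theta)$ if $\theta>0$, and minimized there if $\theta<0$. For $(a,\theta)$ in any compact set there is a $c>0$ with $|M(a,\theta)-e^{\Lambda(\theta)}|\ge c|\theta|(a-a(\theta))^2$. Moreover,*

$$\Lambda'=p\,a(\theta),\qquad \Lambda''=v+\theta(1-\theta)\,p\,a'(\theta)^2>0,$$

*and $\Lambda'$ maps $(-\infty,1)$ onto $(0,\infty)$, with $\Lambda'(0)=1/e$.*

For $\lambda>0$, let $\theta_\lambda$ solve $\Lambda'(\theta_\lambda)=\lambda$, and define

$$I(\lambda)=\lambda\theta_\lambda-\Lambda(\theta_\lambda),\qquad \kappa(\lambda)=\frac{v(\theta_\lambda)}{2\Lambda''(\theta_\lambda)}.$$

Both functions are smooth. We have $I'(\lambda)=\theta_\lambda$ and $I''(\lambda)=1/\Lambda''(\theta_\lambda)$, and $I>0$ except at $\lambda=1/e$. The exponent $\kappa$ is larger than $\frac12$ for $\lambda<1/e$, equals $\frac12$ at $1/e$, and is smaller for $\lambda>1/e$.

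Let $\mathrm{KL}(q\|q')$ be the relative entropy between Bernoulli laws. At $\theta=\theta_\lambda$ and $a=a(\theta)$ we have $p=e^{-a}e^{\theta a-\Lambda}$ and $1-p=(1-e^{-a})e^{-\Lambda}$. Hence $I(\lambda)=\mathrm{KL}(p\|e^{-a})$.

## 3 The optimal return against the statistical adversary

We first eliminate the player from the dynamic program. Let $P_t(L)$ be the least capital with which the player can finish with one dollar on every sequence of $t$ changes whose off-line return is at least $e^L$. Then $R_n(\Pi)=1/P_N(\ln\Pi)$. Also $P_t(L)=1$ for $L\le0$, and $P_0(L)=0$ for $L>0$.

With $t+1$ changes left, capital $w$ and fraction $s$ suffice exactly when

$$w(1-s+sx)\ge P_t(L-\ln\max(1,x))\quad\text{for all }x>0.$$

Average the cases $x=e^a$ and $x\to0$ with weights $e^{-a}$ and $1-e^{-a}$. This gives $w\ge T_aP_t(L)$, where

$$T_af(L)=e^{-a}f(L-a)+(1-e^{-a})f(L).$$

Conversely, let $w=\sup_{a\ge0}T_aP_t(L)$ and $s=1-P_t(L)/w\in[0,1]$. For $x\le1$ the new capital is at least $P_t(L)$. For $x=e^a$ it is $P_t(L)+e^a(w-P_t(L))\ge P_t(L-a)$. So, with $Q_t=1-P_t$,

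$$P_{t+1}=\max_{a\ge0}T_aP_t,\qquad Q_{t+1}=\min_{a\ge0}T_aQ_t. \tag{2}$$

By induction, $P_t$ is continuous for $t\ge1$, and $0<P_t(L)<1$ for $t\ge1$ and $L>0$. For $L>0$ the optimum is attained with $a\le L$. In particular, the value is unchanged if the off-line return must equal $\Pi$ exactly, as in the recurrence of [6].

Recurrence (2) describes a gambler who in each round chooses a *stake* $a$ and scores $a$ with probability $e^{-a}$. The number $P_t(L)$ is the gambler's best chance of a total score of at least $L$ in $t$ rounds. The expected score $ae^{-a}$ is at most $1/e$, which explains the threshold.

**Theorem 1** *There is a continuous function $K:(0,\infty)\to(0,\infty)$, with $K(1/e)=1$, for which the following holds. Let $N=n-1$, $\Pi=e^{\lambda N}$ and $z=\sqrt{2NI(\lambda)}$. As $n\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$\bigl(K(\lambda)+o(1)\bigr)(1+z)^{1-2\kappa(\lambda)}\,\Psi(z)=\begin{cases}1/R_n(\Pi)&\text{if }\lambda\ge1/e,\\[2pt] 1-1/R_n(\Pi)&\text{if }\lambda<1/e.\end{cases}$$

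Since $\Psi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, the theorem gives the first two statements of § 1.2. At $\lambda=1/e$ it gives $R_n(\Pi)\to2$. The factor $K$ is obtained as a limit, and we have no closed form for it.

As an example, take $\Pi=2^{4N/5}$, for which $\theta_\lambda=\frac12$. The bounds (1) place the return between $1$ and about $(1.741\ldots)^N/N$. Its true order is $N^{0.376\ldots}(1.0556\ldots)^N$. For $\Pi=2^{N/3}$, where $\theta_\lambda=-1$, the upper bound in (1) is still exponentially large. Here the true profit has order $N^{-0.651\ldots}(0.9449\ldots)^N$.

Theorem 1 does not cover $\lambda\to0$ or $\lambda\to\infty$. Above the threshold, the next bounds hold without any restriction.

**Theorem 2** *There is an absolute constant $C$ such that, for all $n\ge2$ and all $\lambda\ge1/e$,*

$$e^{NI(\lambda)}\le R_n(e^{\lambda N})\le C\sqrt N\,e^{NI(\lambda)}.$$

*The constant fraction $s=1-e^{-\Lambda(\theta_\lambda)}$ guarantees the lower bound. For fixed $n$ and $\Pi\to\infty$, we have $R_n(\Pi)\sim\Pi/2^{n-2}$.*

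The corresponding limit of the upper bound in (1) is $\Pi/(n-1)$, so that bound is not tight for any $n\ge4$.

Theorem 2 also applies to a player who knows neither parameter. On every sequence, the uniform mixture of all constant fractions earns at least $1/n$ times as much as the best of them [7]. It therefore earns at least $e^{NI(\lambda)}/n$ whenever $\lambda\ge1/e$.

### 3.1 Some properties of the recurrence

Theorem 1 rests on four lemmas. For $\ell>0$, let $V_t(t\ell)$ mean $P_t(t\ell)$ if $\ell\ge1/e$, and $Q_t(t\ell)$ otherwise. The first lemma finds the exponential rate, and the second treats the neighbourhood of the threshold.

**Lemma 2** *For all $t$ and $L$, the quantity $e^{t\Lambda(\theta)-\theta L}$ is an upper bound on $P_t(L)$ if $0\le\theta<1$, and on $Q_t(L)$ if $\theta\le0$. For $\ell$ in any compact subset of $(0,\infty)$ there is a $C$ such that, for $t\ge C$,*

$$0\le-\ln V_t(t\ell)-tI(\ell)\le C\left(1+|\ell-1/e|\sqrt t\right).$$

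**Lemma 3** *Let $v_0=v(0)=e^{-1}(1-e^{-1})$. If $N\to\infty$ and $(L-N/e)/\sqrt{v_0N}\to y\in\mathbb R$, then $P_N(L)\to\Psi(y)$.*

The next lemma will exclude the lattice oscillations that a gambler with a fixed stake would show.

**Lemma 4** *For $t\ge1$, on $L>0$, the function $P_t(L)/L^t$ is log-convex and the function $Q_t(L)$ is log-concave.*

The last lemma propagates estimates forward in $t$. Fix $j\ge3$ and $\lambda\in[1/j,j]$ with $\lambda\ne1/e$. Put

$$\delta=|\lambda-1/e|,\qquad\rho=\frac{\delta}{6j},\qquad\tau=\delta^2t,\qquad d=\ell-\lambda.$$

Write $\kappa=\kappa(\lambda)$ and $v=v(\theta_\lambda)$, and define

$$h(t,\ell)=-\ln V_t(t\ell)-tI(\ell)-\kappa\ln\tau.$$

Given an integer $t_0$ and a bounded function $\phi$, put $\tau_0=\delta^2t_0$ and, for $t\ge t_0$,

$$H(t,\ell)=-2\kappa\ln \mathbb E\exp\left(-\frac1{2\kappa}\,\phi\left(\sqrt{t_0}\,d+\sqrt{v(1-t_0/t)}\,Z\right)\right).$$

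**Lemma 5** *For every $j$ and $\Gamma$ there are constants $\tau_*$ and $C_1$, independent of $\lambda$, with the following property. Suppose that $\tau_0\ge\tau_*$ and $\eta\ge0$, and that $\phi$ and its first four derivatives are bounded by $\Gamma$. If*

$$|h(t,\ell)-H(t,\ell)|\le B(t,\ell):=\eta+\tau^{-1/4}td^2+C_1\left(\tau_0^{-1/4}-\tau^{-1/4}\right)\quad\text{for all }|d|\le2\rho \tag{3}$$

*holds at $t=t_0$, then it holds for all integers $t\ge t_0$.*

## 4 Games against a weaker adversary

Fix $\alpha>1$ and integers $0\le m\le N$, and let $\beta=1/(\alpha+1)$. Chou et al. considered sequences in which $m$ of the $x_i$ equal $\alpha$ and the others equal $1/\alpha$. They showed that the optimal return $R_\alpha(m,N)$ satisfies $R_\alpha(0,N)=1$, $R_\alpha(N,N)=\alpha^N$, and, for $0<m<N$,

$$\frac1{R_\alpha(m,N)}=\frac{\beta}{R_\alpha(m-1,N-1)}+\frac{1-\beta}{R_\alpha(m,N-1)}. \tag{4}$$

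They deduced that the return is exponential in $N$ when $m/N$ is a constant larger than $\beta$.

We allow every sequence with $x_i\in[1/\alpha,\alpha]$ and off-line return at least $\alpha^m$. This adversary is bound neither to a step size nor to a final exchange rate. Let $\bar R_\alpha(m,N)$ be the optimal return against it. Let $\alpha_0=2.218\ldots$ be the root larger than 1 of $\ln\alpha=1-\alpha^{-2}$.

**Theorem 3** *If $1<\alpha\le\alpha_0$, then for all $0\le m\le N$,*

$$R_\alpha(m,N)/e\;\le\;\bar R_\alpha(m,N)\;\le\;R_\alpha(m,N).$$

*If $\alpha>\alpha_0$, there is a $c\in(\beta,\frac12)$ such that $\bar R_\alpha(\lfloor cN\rfloor,N)\to1$, although $R_\alpha(\lfloor cN\rfloor,N)$ grows exponentially.*

For moderate $\alpha$, then, the exponential returns of [6] do not depend on the moves having equal size. The proof gives an explicit strategy that achieves the lower bound.

## Appendix

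### Proof of Lemma 1

The function $(M-1)/\theta=e^{-a}\int_0^ae^{\theta y}dy$ is jointly smooth, also at $\theta=0$. Its derivative in $a$ is

$$e^{-a}\left(1-(1-\theta)\int_0^ae^{\theta y}dy\right).$$

This has a single zero, at $a(\theta)$. The zero is simple, and the sign changes there from positive to negative. The claims about $M$ follow, the quadratic bound by compactness.

Let $\psi=\ln M$. At $a=a(\theta)$ we have $e^{\theta a}=1/(1-\theta)$, and differentiation gives

$$\psi_a=0,\qquad\psi_\theta=pa,\qquad\psi_{\theta\theta}=v,\qquad\psi_{aa}=-\theta(1-\theta)p.$$

Thus $\Lambda'=pa$. Differentiating $\psi_a=0$ along the curve gives $\Lambda''=\psi_{\theta\theta}-\psi_{aa}a'^2$, which is the stated formula. It is positive for $\theta\ge0$.

For $\theta<0$, put $b=(1-\theta)a$. From $a=\int_0^1du/(1-\theta u)$ we see that $a'>0$ for every $\theta$, and that $a<1<b$ for $\theta<0$. Also $\theta(1-\theta)a'=1-b$ and $-\theta(1-\theta)a^2=b(b-a)$. Therefore

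$$\Lambda''=pa^2\left(1-p-\frac{(b-1)^2}{b(b-a)}\right)>pa^2\left(\frac1b-p\right)>0,$$

because $1/p\ge(1-\theta)(1+a)+\theta=1+b$.

Finally, $a\to0$ as $\theta\to-\infty$, while $a\to\infty$ and $p\to\frac12$ as $\theta\to1$. This gives the range of $\Lambda'$. ∎

### Proof of Lemma 2

The operator $T_a$ is monotone and multiplies $e^{-\theta L}$ by $M(a,\theta)$. The upper bounds hold at $t=0$, so they follow from (2) and Lemma 1 by induction. The choice $\theta=\theta_\ell$ gives $V_t(t\ell)\le e^{-tI(\ell)}$.

For the lower bound on $V_t$, we change the gambler's success probabilities. Let $C_0$ be a large constant, and take $t$ large in terms of $C_0$.

- case (i) $\ell\ge1/e$: let $\mu=\ell+C_0/\sqrt t$. The gambler always stakes $a(\theta_\mu)$, and we change the success probability to $p(\theta_\mu)$.
- case (ii) $\ell<1/e$: let $\mu=\ell-C_0/\sqrt t$. The gambler plays optimally, and we change the success probability of a stake $a$ to $q=\min(e^{-a},\mu/a)$.

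Under the new law, each score has conditional mean $\mu$ in case (i) and at most $\mu$ in case (ii). Its conditional variance is bounded independently of $C_0$.

We claim that each increment of the log-likelihood ratio (new law over old) has conditional mean at most $I(\mu)$ and size $O(|\mu-1/e|)$. In case (i) the increments are $\theta_\mu a-\Lambda(\theta_\mu)$ and $-\Lambda(\theta_\mu)$, so this is immediate. In case (ii) only stakes with $ae^{-a}>\mu$ matter. For these, Lemma 1 gives

$$\mathrm{KL}(q\|e^{-a})=\sup_{\theta\le0}\,[\theta\mu-\ln M(a,\theta)]\le\sup_{\theta\le0}\,[\theta\mu-\Lambda(\theta)]=I(\mu).$$

Furthermore, $e\mu\le q/e^{-a}\le1$. Since $a\ge\mu$, we also have

$$1\le\frac{1-q}{1-e^{-a}}\le1+\frac{1-e\mu}{1-e^{-\mu}}.$$

This proves the claim.

Apply Chebyshev's inequality to the martingale parts of the total score and of the log-likelihood ratio. With new probability at least $\frac12$, two things happen together:

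- the score is at least $t\ell$ in case (i), or less than $t\ell$ in case (ii);
- the log-likelihood ratio is at most $y=tI(\mu)+C|\mu-1/e|\sqrt t$.

Hence $V_t(t\ell)\ge\frac12e^{-y}$. Since $|I'(\mu)|=O(|\mu-1/e|)$, we have $y\le tI(\ell)+C(1+|\ell-1/e|\sqrt t)$, after enlarging $C$. ∎

### Proof of Lemma 3

The constant stake 1 and the central limit theorem give $\liminf P_N(L)\ge\Psi(y)$.

For the other direction, fix $\varepsilon>0$ and let $\chi(x)=(1+\varepsilon)/(1+\varepsilon e^{x/\varepsilon})$. This function is decreasing, has bounded derivatives, satisfies $|\chi''|\le|\chi'|/\varepsilon$, and is at least 1 for $x\le0$. Put

$$u_t(L)=\mathbb E\,\chi\left(\frac{L-t/e+\sqrt{v_0t}\,Z}{\sqrt N}\right).$$

Then $u_0\ge P_0$, $u_t'\le0$, $|u_t'|=O(N^{-1/2})$ and $|u_t''|\le|u_t'|/(\varepsilon\sqrt N)$.

Since $v_0+e^{-2}=1/e$ and $a^3e^{-a}$ is bounded, Taylor's formula gives, uniformly in $t$, $L$ and $a$,

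$$u_{t+1}=u_t-e^{-1}u_t'+\tfrac12e^{-1}u_t''+O(N^{-3/2}),$$

$$T_au_t=u_t-ae^{-a}u_t'+\tfrac12a^2e^{-a}u_t''+O(N^{-3/2}).$$

Let $\Delta=1/e-ae^{-a}\ge0$. We have $|a^2e^{-a}-1/e|\le C\sqrt\Delta$, because $\Delta$ has order $(a-1)^2$ near $a=1$ and is bounded below elsewhere. With constants depending on $\varepsilon$, it follows that

$$T_au_t-u_{t+1}\le|u_t'|\left(-\Delta+C\sqrt{\Delta/N}\right)+O(N^{-3/2})\le O(N^{-3/2}).$$

By (2), $P_N\le u_N+O(N^{-1/2})$. Now let $N\to\infty$, and then $\varepsilon\to0$. ∎

### Proof of Lemma 4

Both claims hold for $P_1(L)=e^{-L}$. We continue by induction. Writing the stake as $yL$, we obtain

$$\frac{P_{t+1}(L)}{L^{t+1}}=\max_{0\le y\le1}\left\{\frac{e^{-yL}}L\cdot\frac{P_t((1-y)L)}{L^t}+\int_0^ye^{-uL}du\cdot\frac{P_t(L)}{L^t}\right\}.$$

Each nonzero factor is log-convex in $L$. Products, sums and suprema preserve log-convexity, so the first claim follows.

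A continuous function on an interval is concave if, near each point, it has a concave majorant that agrees with it at that point. We construct such a majorant for $\ln Q_{t+1}$ at a given $L_0>0$. Let $a_0\in[0,L_0]$ be an optimal stake at $L_0$. If $a_0=0$, use $\ln Q_t(L)$. If $a_0=L_0$, use $\ln(1-e^{-L})+\ln Q_t(L)$.

Otherwise, let $g_1\ge g\ge0$ be supergradients of the nondecreasing concave function $\ln Q_t$ at $L_0-a_0$ and at $L_0$, respectively. Put $r=Q_t(L_0-a_0)/Q_t(L_0)\le1$. For $L$ near $L_0$, use the stake

$$a_L=a_0+(1-g/g_1)(L-L_0),$$

where $g/g_1$ means 1 if $g_1=0$. Then

$$Q_t(L)\le Q_t(L_0)e^{g(L-L_0)},\qquad Q_t(L-a_L)\le rQ_t(L_0)e^{g(L-L_0)}.$$

Consequently,

$$\ln Q_{t+1}(L)\le\ln Q_t(L_0)+g(L-L_0)+\ln\left(1-(1-r)e^{-a_L}\right).$$

The right side is concave in $L$, and equality holds at $L_0$. ∎

### Proof of Lemma 5

Constants depend only on $j$ and $\Gamma$, and $\tau_*$ is chosen last. Put $\omega=\tau^{-1/4}$. Since $t^{-1/2}=\delta\omega^2$ and $\rho t\ge c\tau$, both $t$ and $\rho t$ are large. Define

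$$F^\pm(t,\ell)=tI(\ell)+\kappa\ln\tau+H(t,\ell)\pm B(t,\ell).$$

Then (3) says that $e^{-F^+}\le V_t(t\ell)\le e^{-F^-}$.

For $\rho\le|d|\le2\rho$, Lemma 2 gives $|h-H|\le C\sqrt\tau$, whereas $B\ge c\tau^{3/4}$. So (3) always holds there. It remains to assume (3) at time $t$ and prove it at time $t+1$ for $|d|<\rho$.

**Derivatives.** The function $g=e^{-H/(2\kappa)}$ is bounded above and away from zero, and satisfies $g_t=vg_{\ell\ell}/(2t^2)$. Undoing this Cole–Hopf substitution, we get

$$H_t=\frac{vH_{\ell\ell}-\Lambda''(\theta_\lambda)H_\ell^2}{2t^2}. \tag{5}$$

Also $\partial_\ell^kH=O(t_0^{k/2})$ for $k\le4$. Hence $H_t=O(t_0/t^2)$ and $H_{tt}=O(t^{-2})$.

Let $F$ be either $F^+$ or $F^-$. The first two derivatives of $y\mapsto F(t,\ell+y/t)$ at $y=0$ are

$$\vartheta=\theta_\ell+\xi,\quad\text{where }\xi=\frac{H_\ell}t\pm2\omega d,\qquad\text{and}\qquad F_2=\frac{I''(\ell)}t+\frac{H_{\ell\ell}}{t^2}\pm\frac{2\omega}t=O(1/t).$$

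The third derivative is $O(t^{-3/2})$. We have $\xi=O(\omega\delta)$. Thus, throughout $|d|\le2\rho$, the slope $\vartheta$ has the sign of $\lambda-1/e$ and satisfies

$$c\delta\le|\vartheta|\le C\delta,\qquad\vartheta\le1-c. \tag{6}$$

**Bounded stakes.** Let $L=(t+1)\ell$ and $f(L')=e^{-F(t,L'/t)}$. Let $A$ be a large constant, exceeding every $a(\vartheta)$. Define $W$ as the maximum of $T_af(L)$ over $a\in[0,A]$ if $\lambda>1/e$, and as the minimum otherwise.

For $a\le\rho t/2$, the points $L/t$ and $(L-a)/t$ lie within $2\rho$ of $\lambda$, so the induction hypothesis applies to them. For $a\le A$, expansion about $t\ell$ gives

$$T_af(L)=e^{-F(t,\ell)-\vartheta\ell}\left(M(a,\vartheta)-\tfrac12F_2\,w(a)+O(t^{-3/2})\right),$$

where $w(a)=e^{-(1-\vartheta)a}(\ell-a)^2+(1-e^{-a})\ell^2$.

The function $w$ is Lipschitz on $[0,A]$. By the quadratic bound of Lemma 1, taking $a=a(\vartheta)$ in the parentheses misses the optimum by $O(F_2^2/\delta+t^{-3/2})=O(t^{-3/2})$. Moreover,

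$$e^{-\Lambda(\vartheta)}w(a(\vartheta))=v(\vartheta)+(\ell-\Lambda'(\vartheta))^2=v(\theta_\ell)+O(|\xi|),$$

$$\Lambda(\vartheta)-\vartheta\ell=-I(\ell)+\tfrac12\Lambda''(\theta_\ell)\xi^2+O(|\xi|^3).$$

Therefore

$$\ln W=-F(t,\ell)-I(\ell)+\tfrac12\Lambda''(\theta_\ell)\xi^2-\tfrac12v(\theta_\ell)F_2+O\left(|\xi|/t+|\xi|^3+t^{-3/2}\right).$$

Let $\Delta B=B(t+1,\ell)-B(t,\ell)$. The terms we need are

$$F(t+1,\ell)-F(t,\ell)-I(\ell)=\frac\kappa t+H_t\pm\Delta B+O(t^{-2}),$$

$$\tfrac12\Lambda''(\theta_\ell)\xi^2=\frac{\Lambda''(\theta_\lambda)H_\ell^2}{2t^2}+O\left(\frac{|d|}t+\frac{\omega|d|}{\sqrt t}+\omega^2d^2\right),$$

$$\tfrac12v(\theta_\ell)F_2=\frac\kappa t+\frac{vH_{\ell\ell}}{2t^2}+O\left(\frac{|d|+\omega}t\right).$$

The last line uses the definition of $\kappa$. The terms $\kappa/t$ cancel, and by (5) so do the terms in $H$. Since $t^{-1/2}=O(\omega)$, we are left with

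$$F(t+1,\ell)+\ln W=\pm\Delta B+O\left(\frac\omega t+\frac{\omega|d|}{\sqrt t}+\omega^2d^2\right).$$

The implied constant does not depend on $C_1$ or $\eta$. Now

$$\Delta B\ge\tfrac12\omega d^2+\frac{C_1\omega}{8t},\qquad \frac{C\omega|d|}{\sqrt t}\le\tfrac14\omega d^2+\frac{C^2\omega}t.$$

So $\Delta B$ dominates the error when $C_1$ and $\tau_*$ are large. Writing $W^\pm$ for the value belonging to $F^\pm$, we have shown

$$W^+\ge e^{-F^+(t+1,\ell)},\qquad W^-\le e^{-F^-(t+1,\ell)}. \tag{7}$$

**Large stakes.** It remains to prove $W^+\le V_{t+1}(L)\le W^-$. By (2) and the induction hypothesis, we need only check that stakes $a>A$ do not violate the upper bound when $\lambda>1/e$, or the lower bound when $\lambda<1/e$.

The expansion above shows that $W=f(L)(e^{\Lambda(\vartheta)}+O(1/t))$. By (6) and $1/t=\delta^2/\tau$, it follows that $W\ge(1+c\delta)f(L)$ when $\lambda>1/e$, and $W\le(1-c\delta)f(L)$ when $\lambda<1/e$. Here $c$ is independent of $A$.

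For $A<a\le\rho t/2$, (6) gives

$$|T_af(L)-f(L)|\le C\delta ae^{-ca}f(L),$$

again with constants independent of $A$. These stakes are therefore harmless if $A$ is large.

Finally, let $a>\rho t/2=\tau/(12j\delta)$.

- case (i) $\lambda>1/e$, $F=F^-$: here $f(L)\ge c\tau^{-1/2}e^{-tI(\ell)}$, since $\kappa\le\frac12$. Lemma 2 with $\theta=\theta_\ell$ gives
$$e^{-a}P_t(L-a)\le e^{-tI(\ell)-(1-\theta_\ell)a}\le C\tau^{1/2}e^{-c\tau/\delta}f(L)\le C\delta\tau^{-1/2}f(L).$$
Thus $T_aP_t(L)\le(1+C\delta\tau^{-1/2})f(L)\le W^-$.
- case (ii) $\lambda<1/e$, $F=F^+$: here $T_aQ_t(L)\ge(1-e^{-a})f(L)\ge(1-C\delta/\tau)f(L)\ge W^+$.

Together with (7), this completes the induction. ∎

### Proof of Theorem 1

Fix $j\ge3$. For $\ell\ne1/e$, define

$$k_t(\ell)=-\ln V_t(t\ell)-tI(\ell)-\kappa(\ell)\ln\left((\ell-1/e)^2t\right).$$

Note that $k_t(\lambda)=h(t,\lambda)$. All estimates below are uniform in $\lambda\in[1/j,j]\setminus\{1/e\}$.

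**Boundedness.** Apply Lemma 5 with $\phi=0$ and $t_0=\lceil\tau_*/\delta^2\rceil$. Then $\tau_0$ is bounded, so by Lemma 2 the hypothesis holds with a constant $\eta$. At $d=0$ we obtain $|k_t(\lambda)|\le C$ whenever $\tau\ge\tau_*$. The same argument with $2j$ in place of $j$ shows that $|k_t(\ell)|\le C$ for $|d|\le3\rho$, once $\tau$ is large.

**Regularity.** On $|d|\le3\rho$, the last two terms of $k_t$ have second derivative $O(t+\delta^{-2}+\ln\tau)=O(t)$. By Lemma 4, $k_t(\ell)-Ct\ell^2$ is concave if $\lambda>1/e$, and $k_t(\ell)+Ct\ell^2$ is convex if $\lambda<1/e$. Compare a supporting parabola at $\ell$ with the bounded values $k_t(\ell\pm t^{-1/2})$. This shows that $k_t$ is Lipschitz on $|d|\le2\rho$, with constant $C\sqrt t$.

**Convergence.** Let $\varepsilon>0$. For large $\tau_0$, the function

$$y\mapsto k_{t_0}(\lambda+y/\sqrt{t_0}),\qquad|y|\le2\rho\sqrt{t_0},$$

is bounded and Lipschitz, with constants depending only on $j$. Extend it by constants and convolve it with a narrow smooth kernel. The result is a function $\phi$ that approximates it within $\varepsilon$ and satisfies the derivative bounds of Lemma 5 with $\Gamma=\Gamma(j,\varepsilon)$. In particular, $\Gamma$ does not depend on $t_0$ or $\lambda$.

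For $|d|\le2\rho$ we also have

$$|h(t_0,\ell)-k_{t_0}(\ell)|\le\frac{C|d|\ln\tau_0}\delta\le\tau_0^{-1/4}t_0d^2+C^2\tau_0^{-3/4}\ln^2\tau_0.$$

Take $t_0=\lceil\tau_1/\delta^2\rceil$, where $\tau_1$ is large in terms of $j$ and $\varepsilon$. Then (3) holds at $t_0$ with $\eta=2\varepsilon$. Lemma 5 gives

$$|k_t(\lambda)-H(t,\lambda)|\le3\varepsilon\qquad\text{for all }t\ge t_0.$$

Since $H_t=O(t_0/t^2)$, the oscillation of $H(\cdot,\lambda)$ on $[t,\infty)$ is $O(\tau_0/\tau)$.

As $\varepsilon$ was arbitrary, $k_t(\lambda)$ converges to a limit $k(\lambda)$, and $k_t(\lambda)-k(\lambda)\to0$ uniformly as $\tau\to\infty$. The function $k$ is bounded on $[1/j,j]\setminus\{1/e\}$. It is continuous there, being a locally uniform limit of continuous functions.

**Passing through the threshold.** Let

$$K_N(\lambda)=\frac{V_N(N\lambda)}{(1+z)^{1-2\kappa(\lambda)}\Psi(z)},\qquad K(\lambda)=\sqrt{2\pi}\,e^{-k(\lambda)}\left(\frac{2I(\lambda)}{\delta^2}\right)^{\kappa(\lambda)}.$$

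The ratio $2I(\lambda)/\delta^2$ is bounded above and away from zero, and tends to $1/v_0$ as $\lambda\to1/e$. We have two facts.

(a) If $\delta^2N\to\infty$, then $K_N(\lambda)-K(\lambda)\to0$ uniformly. This follows from the convergence of $k_N$ and the asymptotics of $\Psi$.

(b) If $N\to\infty$ and $\delta^2N$ stays bounded, then $K_N(\lambda)\to1$. This follows from Lemma 3, since $\kappa(\lambda)\to\frac12$ and $z-\delta\sqrt{N/v_0}\to0$. The case $\delta=0$ is included.

Take $N=\lceil\tau/\delta^2\rceil$, let $\lambda\to1/e$, and then let $\tau\to\infty$. Facts (a) and (b) show that $K(\lambda)\to1$. So $K$ extends continuously, with $K(1/e)=1$.

Every sequence of pairs $(N,\lambda)$ with $N\to\infty$ and $\lambda\in[1/j,j]$ has a subsequence to which (a) or (b) applies. Hence $K_N\to K$ uniformly on $[1/j,j]$. ∎

### Proof of Theorem 2

Let $\theta=\theta_\lambda\ge0$ and $s=1-e^{-\Lambda(\theta)}$. We claim that

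$$1-s+sx\ge e^{-\Lambda(\theta)}\max(1,x)^\theta.$$

For $x\le1$ this is clear. For $x=e^a$ it is equivalent to $e^{\Lambda(\theta)}\ge M(a,\theta)$, which is Lemma 1. Multiplying over the $N$ changes gives a return of at least $e^{-N\Lambda(\theta)}\Pi^\theta=e^{NI(\lambda)}$.

For the upper bound, let $a=a(\theta)\ge1$, $p=p(\theta)$ and $L=\lambda N=paN$. The function $p$ is continuous on $[0,1)$ and tends to $\frac12$ at 1, so it stays in a compact subinterval of $(0,1)$.

Suppose first that $N$ exceeds a suitable absolute constant. Let $k=\lfloor pN\rfloor\ge1$, and let the gambler always stake $L/k\ge a$. By Stirling's formula,

$$P_N(L)\ge\binom Nke^{-L}(1-e^{-a})^{N-k}\ge\frac c{\sqrt N}\,e^{-N\,\mathrm{KL}(p\|e^{-a})}=\frac c{\sqrt N}\,e^{-NI(\lambda)},$$

with $c$ absolute. For the remaining $N$, note that $\Lambda\le\ln2$. Hence $I(\lambda)\ge\lambda-\ln2$, and $R_n(\Pi)\le\Pi\le2^Ne^{NI(\lambda)}$.

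Finally, put $G_t(L)=e^LP_t(L)$ for $L\ge0$. Then $G_1=1$ and

$$G_{t+1}(L)=\max_{0\le a\le L}\left\{G_t(L-a)+(1-e^{-a})G_t(L)\right\}.$$

By induction, $G_t\le2^{t-1}$. The choice $a=L/2$ shows, again by induction, that $G_t(L)\to2^{t-1}$ as $L\to\infty$. ∎

### Proof of Theorem 3

The upper bound holds because every sequence of the fixed-size model is allowed.

Let $X_t$ be binomial with parameters $t$ and $\beta$. Let $Y$ be an independent exponential variable of rate $2\ln\alpha$, and put

$$g(y)=\Pr(X_N+Y\ge y)=\mathbb E\min\left(1,\alpha^{2(X_N-y)}\right).$$

As a function of $m$ and $N$, the quantity $g(m)$ obeys the recurrence (4). Also $g(0)=1$ and $g(N)=(\beta+(1-\beta)\alpha^{-2})^N=\alpha^{-N}$. Hence $g(m)=1/R_\alpha(m,N)$.

**The strategy.** Let $\alpha\le\alpha_0$, so that $\alpha\ln\alpha\le\alpha-1/\alpha$. The tangent to $\alpha^y$ at $y=1$ then gives

$$\alpha^y\ge y\alpha+(1-y)/\alpha\qquad(0\le y\le1). \tag{8}$$

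Put $k=\ln(g(m)/g(m+1))>0$ and

$$U_t(\mu)=\mathbb E\max\bigl(0,\,1+k(X_t+Y-\mu)\bigr).$$

This function is positive, convex and decreasing in $\mu$, and

$$U_{t+1}(\mu)=\beta U_t(\mu-1)+(1-\beta)U_t(\mu).$$

Every nonnegative function $f$ satisfies $\mathbb Ef(Y+1)\le\alpha^2\,\mathbb Ef(Y)$. Therefore $1\le U_t(\mu-1)/U_t(\mu)\le\alpha^2$. It follows that

$$s=\frac1{\alpha-1}\left(\frac{U_t(\mu-1)}{U_{t+1}(\mu)}-1\right)$$

lies in $[0,1]$. Since $\beta\alpha+(1-\beta)/\alpha=1$, this fraction satisfies

$$U_{t+1}(\mu)(1-s+s\alpha)=U_t(\mu-1),\qquad U_{t+1}(\mu)(1-s+s/\alpha)=U_t(\mu). \tag{9}$$

The player uses this $s$ when $t+1$ changes remain, where $\mu$ is $m$ minus the base-$\alpha$ logarithm of the off-line return so far.

Suppose that the capital is at least $U_{t+1}(\mu)$. A move $x\in[1/\alpha,1]$ leaves at least $U_t(\mu)$, by (9). By (8), (9) and convexity, a move $x=\alpha^y$ with $0\le y\le1$ leaves at least

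$$yU_t(\mu-1)+(1-y)U_t(\mu)\ge U_t(\mu-y).$$

At the end $\mu\le0$, so $U_0(\mu)\ge1$. Hence $\bar R_\alpha(m,N)\ge1/U_N(m)$.

**The return.** This step follows [3, 10]. On the integers, $g$ is the convolution of the binomial weights with the sequence $\min(1,\alpha^{-2i})$. A convolution of log-concave sequences is log-concave [3, Lemma 4.1]. Hence

$$g(y)\le g(m)e^{-k(y-m)}$$

for every integer $y$. Between consecutive integers, $g$ has the form $c_1+c_2\alpha^{-2y}$ with $c_1,c_2\ge0$, and so is log-convex. The inequality therefore holds for all real $y$. Thus

$$U_N(m)=k\int_{m-1/k}^\infty g(y)\,dy\le e\,g(m)=\frac e{R_\alpha(m,N)}.$$

**Large $\alpha$.** Let $\alpha>\alpha_0$, and put $\pi(a)=(1-1/\alpha)/(e^a-1/\alpha)$. At $a=\ln\alpha$, the function $a\pi(a)$ has value $\beta\ln\alpha$ and derivative

$$\beta\left(1-\frac{\alpha\ln\alpha}{\alpha-1/\alpha}\right)<0.$$

So there are $a\in(0,\ln\alpha)$ and $c\in(\beta,\frac12)$ with $a\pi(a)>c\ln\alpha$.

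Draw the $x_i$ independently, equal to $e^a$ with probability $\pi(a)$ and to $1/\alpha$ otherwise. They have mean 1, so every strategy has expected return 1. By the law of large numbers, the off-line return is at least $\alpha^{cN}$ with probability tending to 1. A guaranteed return is at most the reciprocal of this probability, so $\bar R_\alpha(\lfloor cN\rfloor,N)\to1$. On the other hand, $1/R_\alpha(\lfloor cN\rfloor,N)=\Pr(X_N+Y\ge\lfloor cN\rfloor)$ is exponentially small, because $c>\beta$. ∎
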